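\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}

\title{Signal Regimes of Early-Stopped Gradient Flow:\\ A Proof of the Transient BBP Scenario and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear student is trained by gradient flow on anisotropic inputs, a rank-one teacher can create an outlier in the weight spectrum that later returns to the bulk. Coeurdoux, Ferr\'e and Bouchaud derived the time-dependent Baik--Ben Arous--P\'ech\'e (BBP) threshold for a two-block input covariance. They conjectured that, at every sample ratio $\gamma>0$, the times at which the outlier exists form an empty set, a bounded interval or a half-line. We prove this for all $\gamma\ge1$, all block proportions and all anisotropies, by showing that the threshold has exactly one critical point in time. The transient regime exists for every anisotropic two-block covariance, so there is no critical anisotropy. We also show that the conjecture is false for every $\gamma<1/7$: the outlier can emerge, be reabsorbed, and then return for good. The same happens for $\gamma\ge1$ with three blocks, and with more blocks the number of detection windows is unbounded.
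\end{abstract}

\section{Introduction}

Early stopping rests on the idea that training has one good period, after the signal has been learned and before too much noise has been fitted. Coeurdoux, Ferr\'e and Bouchaud \cite{cfb} gave this idea a spectral form. In their linear teacher--student model, the symmetrized weight matrix has an outlier at time $t$ when the teacher strength $\theta$ exceeds a threshold $\theta_c(t)$. Their outlier condition applies to each time separately. It leaves open whether the good times form a single period.

In this paper we determine the shape of $\theta_c$ along the whole trajectory. The difficulty is that $\theta_c$ is read off the solution of a Dyson equation at a moving spectral edge, where that equation is singular. We avoid solving for the edge. We differentiate the equations that define it, and show that at any time where the first derivative of $\theta_c$ vanishes, the second is positive.

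The answer depends on the covariance. For two blocks and at least as many samples as dimensions, which is the main setting of \cite{cfb}, there is at most one window. With few samples or a third block, a small group of fast directions can control the edge for a while and open a window of its own.

\paragraph{Contributions}
We (a) prove the three-regime conjecture of \cite{cfb} for $\gamma\ge1$ and identify the boundaries between the regimes (Theorem~\ref{thm:main}); (b) show that the transient regime is present at every anisotropy, which corrects the phase diagram reported there; (c) disprove the conjecture for $\gamma<1/7$, and its three-block analogue for $\gamma\ge1$ (Theorem~\ref{thm:reentry}); and (d) construct, for every $\gamma>0$, covariances with arbitrarily many detection windows (Theorem~\ref{thm:many}). The two-block case with $1/7\le\gamma<1$ is not settled here.

\paragraph{Related works}
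The BBP transition \cite{bbp} and the determinant method for finite-rank perturbations \cite{bgn} are classical. The model, its Dyson equation, the formula for $\theta_c$ and the conjecture are all due to \cite{cfb}, where the conjecture is supported by numerics and by a first-order expansion around isotropic inputs. We know of no later progress on it. Park et al.\ \cite{park} find a BBP transition that is transient in the step size, Bonnaire et al.\ \cite{bonnaire} find an inverse transition in the Hessian of phase retrieval, and Ferreira and Metz \cite{fm} find a non-monotone BBP line in a static inhomogeneous model. Our description of the edge is a standard consequence of the theory of the vector Dyson equation \cite{qve}, and its convexity argument is the one behind Lehner's formula \cite{lehner,bcsv}. For the prediction risk, early stopping is analyzed in \cite{ali,bz}, and features learned at different speeds are known to cause several descents in time \cite{heckel,pezeshki}. Our counterexamples share the use of several time scales with these last works. Their mechanism is different, since it relies on blocks of vanishing proportion that determine the spectral edge.

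\section{Model and Setup}

\subsection{Gradient flow with a rank-one teacher}

We use the model of \cite{cfb}. The inputs are $X\in\mathbb R^{N\times M}$ with $M/N\to\gamma$, and the targets are $Y=\theta vv^\top X+Z$. Here $v$ is a unit vector and $Z$ has independent $\mathcal N(0,1/M)$ entries. The weights follow
\[
\frac{dA_t}{dt}=-(A_tX-Y)X^\top
\]
from an independent GOE matrix $A_0$ with off-diagonal variance $1/N$. The observed matrix is $S_t^\theta=A_t+A_t^\top$.

\subsection{Block structure of the input covariance}

Let $XX^\top$ have finitely many eigenvalues $\mu_i\in[0,1]$, with limiting proportions $\alpha_i>0$. As in \cite{cfb}, the teacher is spread evenly: its squared projection on block $i$ tends to $\alpha_i$. In the eigenbasis of $XX^\top$, the noise matrix $S_t^0$ is of Wigner type with variance profile
\begin{equation}\label{eq:profile}
\sigma_{ij}=(2-f_i-f_j)^2+n_i+n_j,\qquad f_i=1-e^{-\mu_it},\qquad n_i=\frac{f_i^2}{\gamma\mu_i},
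\end{equation}
where $n_i=0$ if $\mu_i=0$.

For $\gamma\ge1$, the \emph{two-block model} has a fast block $A$ and a slow block $B$, with
\[
(\mu_A,\mu_B)=(1,\lambda_-^2),\qquad(\alpha_A,\alpha_B)=(\alpha,1-\alpha).
\]
For $\gamma<1$ these proportions are multiplied by $\gamma$, and a null block $C$ has proportion $1-\gamma$. Appendix B of \cite{cfb} writes out this case for $\alpha=1/2$.

\section{The threshold via the edge of the Dyson equation}

\subsection{Outlier condition}

The Dyson equation is
\begin{equation}\label{eq:dyson}
\frac1{m_i}+\sum_j\sigma_{ij}\alpha_jm_j=z\qquad\text{for all }i.
\end{equation}
Let $\sigma$ be any symmetric matrix with nonnegative entries. For $\Im z>0$ there is a unique solution with all $\Im m_i<0$. It has the form $m_i(z)=\int(z-\lambda)^{-1}\rho_i(d\lambda)$, where $\rho_i$ is a symmetric probability measure supported in $|\lambda|\le2\max_{j,l}\sqrt{\sigma_{jl}}$ \cite[Theorem 2.1]{qve}. Let $L$ be the largest point in these supports, and put
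\[
\phi=\sum_i\alpha_im_i,\qquad\psi=\sum_i\alpha_if_im_i,\qquad\chi=\sum_i\alpha_if_i^2m_i.
\]
The outlier equation of \cite{cfb} is $(1-\theta\psi)^2=\theta^2\phi\chi$. Its derivation by a rank-two determinant is the same for any number of blocks. On $(L,\infty)$ we have $\psi\le\sqrt{\phi\chi}$, and $\psi+\sqrt{\phi\chi}$ decreases to zero. There is therefore a root above $L$ exactly when $\theta>\theta_c(t)$, where
\begin{equation}\label{eq:thetac}
\theta_c(t)=\frac1{\psi+\sqrt{\phi\chi}}\bigg|_{z\downarrow L}.
\end{equation}
Our results concern this deterministic function and the fitting set
\[
\cT_\theta=\{t>0:\theta>\theta_c(t)\}.
\]

\subsection{Characterization of the edge}

For a positive vector $m$, let $T(m)$ be the symmetric matrix with entries $\sqrt{\alpha_i}\,m_i\,\sigma_{ij}\,\sqrt{\alpha_j}\,m_j$.

\begin{proposition}[Edge solution]\label{prop:edge}
Let $\sigma\ne0$ be symmetric, entrywise nonnegative and irreducible, and let all $\alpha_i>0$. Then $(L,m(L^+))$ is the only solution $(z,m)$ of \eqref{eq:dyson} with $m>0$ and $\|T(m)\|=1$. It depends continuously on $\sigma$ and on the proportions.
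\end{proposition}

A proof is included in Appendix~\ref{app:edge}. From now on $m,\phi,\psi,\chi$ denote the values at the edge.

\section{Signal regimes of the transient BBP transition}

\subsection{The three regimes}

The conjecture of \cite{cfb} states that in the two-block model, for every $\gamma>0$, the set $\cT_\theta$ is $\varnothing$, $(t_1,t_2)$ or $(t_1,\infty)$. Our main result proves a stronger statement for $\gamma\ge1$.

\begin{theorem}[Three signal regimes]\label{thm:main}
Consider the two-block model with $\gamma\ge1$, $0<\alpha<1$ and $0<\lambda_-<1$. The function $\theta_c$ is smooth, tends to $\infty$ as $t\to0$, and has a finite limit $\theta_\infty$ as $t\to\infty$. There is a finite time $t_\star\ge\log(1+4\gamma)$ such that
\[
\theta_c'<0\ \text{ on }(0,t_\star),\qquad\theta_c'>0\ \text{ on }(t_\star,\infty),\qquad\theta_c''(t_\star)>0.
\]
In particular $\theta_\star:=\theta_c(t_\star)<\theta_\infty$, and the regimes are as follows.
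\begin{enumerate}
\item \textbf{Weak signal:} if $\theta\le\theta_\star$, then $\cT_\theta=\varnothing$.
\item \textbf{Early stopping:} if $\theta_\star<\theta<\theta_\infty$, then $\cT_\theta=(t_1,t_2)$ with $0<t_1<t_\star<t_2<\infty$.
\item \textbf{Strong signal:} if $\theta\ge\theta_\infty$, then $\cT_\theta=(t_1,\infty)$ with $0<t_1<t_\star$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The idea is to divide the profile by $f_A^2$ and view it as a function of $(f_B/f_A)^2$. The label noise is then affine, and the initialization noise is strictly convex. This convexity competes with the drift of the edge solution from one block to the other. At a critical time the drift satisfies an exact identity, which bounds it well enough for the convexity to win.

One consequence is that $t_\star$, which does not depend on $\theta$, is the unique stopping time that produces an outlier whenever any stopping time does.

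\begin{remark}[No critical anisotropy]
For $\lambda_-=1$ one has $\theta_c(t)^2=(e^t-1)^{-2}+1/(2\gamma)$, which is decreasing \cite{cfb}. A numerical scan and an expansion in $1-\lambda_-$ led the authors of \cite{cfb} to report that the transient regime requires $\lambda_-$ to lie below a critical value. By Theorem~\ref{thm:main}, the interval $(\theta_\star,\theta_\infty)$ is nonempty for every $\lambda_-<1$. The expansion cannot decide this point, because the slope of the isotropic threshold tends to zero at large times, where an arbitrarily small correction can change its sign.
\end{remark}

\subsection{A fourth regime}

Theorem~\ref{thm:main} extends neither to all sample ratios nor to three blocks.

\begin{theorem}[Return of the outlier]\label{thm:reentry}
Consider either of the following models.
\begin{enumerate}
\item[(i)] The two-block model with $0<\gamma<1/7$ and $\alpha=\lambda_-^3$.
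\item[(ii)] The model with $\gamma\ge1$, eigenvalues $(1,\frac1{8\gamma},\lambda_-^2)$ and proportions $(\lambda_-^3,\lambda_-^3,1-2\lambda_-^3)$.
\end{enumerate}
For all sufficiently small $\lambda_->0$ there are times $t'<t''<t'''$ such that
\[
\max\Big\{\theta_c(t'),\ \sup_{t\ge t'''}\theta_c(t)\Big\}<\theta_c(t'').
\]
For $\theta$ strictly between these two numbers, $\cT_\theta$ contains $t'$ and $[t''',\infty)$ but not $t''$. In particular, the conjecture of \cite{cfb} is false for every $\gamma<1/7$.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. The number $7$ arises as follows. Once a small fast block has been learned, its variance against the untrained directions is $1+1/\gamma$. It controls the edge when this exceeds twice the variance of those directions, which is $2\times4$. The entry $m_A$ is then large and amplifies the fast part of the teacher. Later the noise of the slow block takes over the edge and the amplification is lost. Later still, the slow block itself reveals the teacher.

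\subsection{Beyond three blocks}

Simulations in \cite{cfb} show the same three regimes for a power-law covariance. No classification with a bounded number of windows holds for general covariances.

\begin{theorem}[Arbitrarily many windows]\label{thm:many}
For every $\gamma>0$ and every integer $J\ge1$, there are a block model with $J+3$ distinct positive eigenvalues, the largest equal to $1$, and a strength $\theta>0$ such that $\cT_\theta$ has at least $J$ bounded connected components.
\end{theorem}

In the construction, also in Appendix~\ref{app:counter}, small blocks control the edge one after another. At each handover two blocks amplify the teacher together, and the threshold dips.

\section{Conclusion and Extensions}

For two blocks and $\gamma\ge1$, the spectral picture of early stopping proposed in \cite{cfb} is exact, and any anisotropy makes some teachers visible at a finite time but not at convergence. With few samples or more blocks, the disappearance of an outlier need not be final.

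Two questions remain open. The first is to find which $\gamma\in[1/7,1)$ admit a disconnected fitting set in the two-block model. The second is whether the overlap between the outlier eigenvector and the teacher is unimodal inside the window, as observed numerically in \cite{cfb}.

\appendix

\section{Proof of Proposition~\ref{prop:edge}}\label{app:edge}

Write \eqref{eq:dyson} as $\Phi(m)=z\mathbf 1$. The Jacobian of $\Phi$ is $-\operatorname{diag}(m^{-2})(I-\widetilde T)$, where $\widetilde T_{ij}=m_i^2\sigma_{ij}\alpha_j$ is similar to $T(m)$.

For $z>L$ we have $m>0$ and $m'<0$. The bounds $m_i\ge1/z$ and $\sigma_{ij}\alpha_jm_j\le z$ show that $m(L^+)$ is positive and finite. Differentiating gives $(I-\widetilde T)(-m')=m^2>0$, so $\|T\|<1$ by the Perron--Frobenius theorem. If $\|T\|<1$ also held at $L$, the implicit function theorem would continue $m$ analytically through $L$, with real values on the real axis. No $\rho_i$ would then have mass near $L$, a contradiction. Hence $\|T\|=1$ at $L$.

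Let $(z,m)$ be any positive solution with $\|T\|=1$. The Jacobian has a positive left null vector $\pi$, which we normalize to have sum one. Thus $m$ is the unique minimizer of the strictly convex function $\pi\cdot\Phi$ on positive vectors, and the minimum is $z$. Every other positive solution of \eqref{eq:dyson} has a strictly larger $z$. This proves uniqueness. Continuity follows from uniqueness and the bounds on $L$ and $m$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Set $\mu=\lambda_-^2\in(0,1)$ and $K=1/\gamma\in(0,1]$. In this appendix a bar means one minus, so that $\bar\alpha=1-\alpha$.

\subsection{The trajectory of the variance profile}

Put $r=f_B/f_A$ and $w=1/(e^t-1)$. Let $(P,Q,R)=(\sigma_{AA},\sigma_{AB},\sigma_{BB})/f_A^2$, and set $D=Q-P$ and $E=P+R-2Q$. By \eqref{eq:profile},
\begin{equation}\label{eq:PDE}
P=4w^2+2K,\qquad D=\bar r^2+4w\bar r+K\Big(\frac{r^2}\mu-1\Big),\qquad E=2\bar r^2.
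\end{equation}
We use the elementary bound $1/(e^t-1)\ge1/t-1/2$. It gives
\[
0<\frac{d\log r}{dt}=\frac\mu{e^{\mu t}-1}-w\le\frac1t-w\le\frac12.
\]
So $r$ increases from $\mu$ to $1$, and we take $\tau=\log r$ as the time variable. A dot denotes $d/d\tau$, and
\[
\cD F:=\ddot F-2\dot F=r^2F_{rr}-rF_r,\qquad W:=w+|\dot w|.
\]
Since $dw/dt=-w(1+w)$, we have $\dot w\le-2w$. Hence $w\le W/3$ and $|\dot w|\ge2W/3$.

\begin{lemma}\label{lem:path}
The variable $w$ is a convex decreasing function of $r$. At all times $D>0$, $Q\ge2K$, $E\le2Q$, and
\begin{equation}\label{eq:curv}
\cD P\ge\tfrac{16}3W^2,\qquad\cD D\ge2r+4(\tfrac23+r)W,\qquad\cD E=4r.
\end{equation}
At any time where $\dot D>0$, we also have $Q\ge\bar r$ and $w\le K/4$.
\end{lemma}

\begin{proof}
The function $\bar r=w^\mu(1+w)^{1-\mu}-w$ is increasing and concave in $w$, which gives the first claim. Therefore $\cD(w^2)\ge2|\dot w|W$ and $\cD(w\bar r)\ge|\dot w|+rW$. With $\cD(r^2)=0$ and $\cD(\bar r^2)=2r$, this proves \eqref{eq:curv}.

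Next,
\[
\frac{\bar\mu r}{\mu\bar r}=\frac{e^{\mu t}-1}{\mu t}\cdot\frac{\bar\mu t}{1-e^{-\bar\mu t}}\ge\Big(1+\frac{\mu t}2\Big)\Big(1+\frac{\bar\mu t}2\Big)\ge1+\frac t2,
\]
so $r/\mu-1\ge\bar rt/2$. Also $1-t/2\le2/t-1\le2w$. For $K=1$ this yields
\[
D=4w\bar r+r(r/\mu-1)-r\bar r\ge\bar r(4w-2rw)>0.
\]
As $D$ is affine in $K$ and positive at $K=0$, it is positive for all $K\le1$. Thus $Q>P>2K$. The formula $Q=(2w+\bar r)^2+K+Kr^2/\mu$ gives $E\le2Q$.

Finally, $\dot D>0$ means
\begin{equation}\label{eq:Ddot}
Kr^2/\mu>r\bar r+2rw+2\bar r|\dot w|.
\end{equation}
Hence $Q\ge\bar r^2+r\bar r=\bar r$. From $w\,d\bar r/dw=\mu\bar r-\bar\mu wr/(1+w)\le\mu\bar r$ we get $\bar r|\dot w|\ge rw/\mu$. From $\sinh(\mu t/2)\le\mu\sinh(t/2)$ we get $1+\bar r/w=e^{\bar\mu t}\ge r^2/\mu^2$. Inserting both bounds in \eqref{eq:Ddot},
\[
Kr>w\,(r^2/\mu+\mu+2)\ge w(2r+2)\ge4wr.\qedhere
\]
\end{proof}

\subsection{The edge equations and the first derivative}

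Let $x=\alpha f_Am_A$, $y=\bar\alpha f_Am_B$, $\sX=\alpha/x^2$ and $\sY=\bar\alpha/y^2$. By Proposition~\ref{prop:edge}, $(x,y)$ is the unique positive pair such that, for some $\rho>0$,
\begin{equation}\label{eq:edge}
\frac\alpha x-\frac{\bar\alpha}y=Dx+(D+E)y,\qquad\sX=P+Q\rho,\qquad\sY=R+\frac Q\rho.
\end{equation}
The first equation is the difference of the two Dyson equations, and the other two express $\|T\|=1$. Define
\begin{gather*}
p=\frac y{x+y},\qquad q=\frac\rho{1+\rho},\qquad\eta=q-p,\qquad u=\frac pq,\qquad U=\frac{\bar p}{\bar q},\qquad\delta=D+pE,\\
V_A=\bar q^2\sX,\qquad V_B=q^2\sY,\qquad V=V_A+V_B=P+2qD+q^2E.
\end{gather*}
Then \eqref{eq:edge} reads
\begin{equation}\label{eq:edge2}
\bar p(\sX-D)=p(\sY+D+E),\qquad\sX+D=Q/\bar q,\qquad\sY-D-E=Q/q.
\end{equation}
It follows that
\begin{equation}\label{eq:delta}
2\delta=Q(U-u)=\frac{Q\eta}{q\bar q},\qquad2q\delta=Q(U-1),\qquad2\bar q\delta=Q(1-u).
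\end{equation}
Since $\delta>0$, we have $\eta>0$ and $u<1<U$.

Put $a=-\dot x/x$, $b=-\dot y/y$ and $k=a-b$. The drift $k$ is the derivative of $\log(y/x)$. Differentiating \eqref{eq:edge} and eliminating $\dot\rho$ gives
\begin{equation}\label{eq:first}
Q(Ua-ub)=\dot D+p\dot E,\qquad2(V_Aa+V_Bb)=\dot P+2q\dot D+q^2\dot E.
\end{equation}
This linearization is invertible. By the implicit function theorem, $(x,y,\rho)$ is a smooth function of any positive profile $(P,Q,R)$, and \eqref{eq:first} holds along any smooth family of such profiles.

By \eqref{eq:thetac}, $1/\theta_c=x+ry+\sqrt{(x+y)(x+r^2y)}$. Introduce angles $0<\vartheta_2\le\vartheta_1<\pi/2$ by $\tan\vartheta_1=\sqrt{y/x}$ and $\tan\vartheta_2=r\sqrt{y/x}$, and put $\vartheta_\pm=(\vartheta_1\pm\vartheta_2)/2$. Then
\[
\frac1{\theta_c}=\frac{2x\cos^2\vartheta_-}{\cos\vartheta_1\cos\vartheta_2},\qquad\dot\vartheta_1=\frac k4\sin2\vartheta_1,\qquad\dot\vartheta_2=\frac{k+2}4\sin2\vartheta_2.
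\]
Set
\[
\omega=\sin^2\vartheta_+,\qquad s=\frac{\sin\vartheta_2\sin\vartheta_+}{\cos\vartheta_-},\qquad c=\cos^2\vartheta_-,\qquad\zeta=\frac{\sin2\vartheta_2}{\sin2\vartheta_+}.
\]
Note that $\bar s=\cos\vartheta_2\cos\vartheta_+/\cos\vartheta_-$ and $\sin2\vartheta_1+\sin2\vartheta_2=2(2c-1)\sin2\vartheta_+$. For $\ell=\log\theta_c$ we obtain
\begin{equation}\label{eq:signal}
\begin{gathered}
\dot\ell=\bar\omega a+\omega b-s,\qquad cs\bar s=\omega\bar\omega\zeta,\\
\dot\omega=\omega\bar\omega\big((2c-1)k+\zeta\big),\qquad\dot s=s\bar s\,(1+ck+\zeta/2).
\end{gathered}
\end{equation}
Using also $\vartheta_2\le\vartheta_+\le\vartheta_1$, $p=\sin^2\vartheta_1$ and $s/\bar s=\tan\vartheta_2\tan\vartheta_+$, we have
\begin{equation}\label{eq:angles}
0<s\le\omega\le p,\qquad s\bar p\le rp\bar s,\qquad0<\zeta\le2,\qquad\bar\omega\zeta^2\le1.
\end{equation}

To combine the two equations in \eqref{eq:first}, define
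\[
\cA=\bar\omega V_B-\omega V_A,\qquad\cB=\tfrac12Q(\omega U+\bar\omega u)=\tfrac12Qu+\omega\delta,\qquad H=\cA+2q\cB,\qquad\cZ=\cA\delta+\cB V.
\]
Expanding shows that $2\cZ=Q(UV_B+uV_A)>0$ and
\begin{equation}\label{eq:mult}
\cA QU+2\cB V_A=2\bar\omega\cZ,\qquad-\cA Qu+2\cB V_B=2\omega\cZ.
\end{equation}
Let $\cL$ be the linear form
\[
\cL(F_1,F_2,F_3)=\cA(F_2+pF_3)+\cB(F_1+2qF_2+q^2F_3),
\]
so that $\cL(P,D,E)=\cZ$. With $\hat F:=\dot F-2sF$, equations \eqref{eq:first}, \eqref{eq:signal} and \eqref{eq:mult} give
\begin{equation}\label{eq:ldot}
2\cZ\dot\ell=\cL(\dot P,\dot D,\dot E)-2s\cZ=\cL(\hat P,\hat D,\hat E).
\end{equation}

\begin{lemma}\label{lem:ineq}
Let $\cC=\omega\bar q\sX+\bar\omega q\sY$. At all times:
\begin{enumerate}
\item[(a)] $V_A\le\bar qQ$, \ $V_B=qQ+q^2(D+E)$, \ and \ $0<\cA\le q\cC$;
\item[(b)] $2(\cB+\cC)\ge Q(1+u+U)$ \ and \ $QU\omega\le2q\cB$;
\item[(c)] $H\ge V_B$ \ and \ $\omega\cZ\le\cB H$.
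\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:edge2}, $\bar q\sX=Q-\bar qD$ and $q\sY=Q+q(D+E)$. This gives the claims on $V_A$ and $V_B$, and then $0<Q(q-\omega)\le\cA\le\bar\omega V_B\le q\cC$.

Since $D\le\delta\le D+E$, \eqref{eq:delta} gives $2\bar q\sX\ge Q(1+u)$ and $2q\sY\ge Q(1+U)$. This proves the first part of (b). The second is equivalent to $\omega\bar p\le\bar\omega p$.

For (c), we have $\delta\ge pE$, and $\delta\ge2Q\eta\ge\eta E$ by \eqref{eq:delta}. Moreover $p\bar p+\eta^2\le\max(p,\eta)$. This is clear if $\eta\le p$, and otherwise $\eta-p\bar p-\eta^2=(\eta-p)\bar q\ge0$. Therefore
\[
V=Q+2q\delta-\delta+E(p\bar p+\eta^2)\le Q+2q\delta,
\]
and $\omega V\le Qp+2q\omega\delta=2q\cB$. As $\cA=V_B-\omega V$, we get $H\ge V_B$. As $\omega\delta\le\cB$, we get $\omega\cZ\le\cA\cB+2q\cB^2=\cB H$.
\end{proof}

\subsection{The second derivative at a critical time}

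\begin{lemma}\label{lem:second}
At a time where $\dot\ell=0$,
\begin{equation}\label{eq:drift}
2Hk=-\hat P+(p^2-\eta^2)\hat E
\end{equation}
and
\begin{equation}\label{eq:exact}
2\cZ\ddot\ell=\cL(\cD P,\cD D,\cD E)+\cA\big(2p\bar p\hat Ek+Gk^2\big)+2\cB q\bar qQj^2+\cZ\omega\bar\omega\,\Xi,
\end{equation}
where
\begin{gather*}
G=Q(pU-\bar pu)+2p\bar pE(\bar\omega-\omega),\qquad Qj=2(\cB+\cC)k+\eta\hat E,\\
\Xi=\zeta(2-\zeta)/c-4\zeta k-(2+4c)k^2.
\end{gather*}
\end{lemma}

\begin{proof}
Call the critical time $\tau_0$, and let $s_0=s(\tau_0)$. Multiply the profile by $e^{-2s_0(\tau-\tau_0)}$ and $(x,y)$ by $e^{s_0(\tau-\tau_0)}$. This preserves \eqref{eq:edge}, all values at $\tau_0$, and the functions $\rho,k,\dot a,\dot b$. By \eqref{eq:signal}, it replaces $(a,b)$ at $\tau_0$ by $(\omega k,-\bar\omega k)$. The first two derivatives of $F\in\{P,D,E\}$ at $\tau_0$ become $\hat F$ and
\[
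F^{(2)}:=\ddot F-4s\dot F+4s^2F=\cD F+(2-4s)\hat F+4s\bar sF.
\]

For the rescaled family, \eqref{eq:first} reads
\[
2\cB k=\hat D+p\hat E,\qquad-2\cA k=\hat P+2q\hat D+q^2\hat E.
\]
Eliminating $\hat D$ gives \eqref{eq:drift}. Let $j=\dot\rho/\rho$. Differentiating $\rho=(\sX+D)/(\sY-D-E)$ gives $Qj=2\cC k+\hat D+q\hat E$, which is the stated formula for $j$.

Now differentiate the first equation of \eqref{eq:edge} twice and divide by $x+y$. By \eqref{eq:edge2},
\[
Q(U\dot a-u\dot b)=D^{(2)}+pE^{(2)}-2k\big[\bar p\omega\hat D-p\bar\omega(\hat D+\hat E)\big]+\bar p(\sX-D)(\bar\omega-\omega)k^2.
\]
The square bracket equals $2(\omega-p)\cB k-p\bar p\hat E$, and $\bar p(\sX-D)=Q(pU+\bar pu)+2p\bar pE$. With $\Lambda_a=\dot a+2\omega^2k^2$ and $\Lambda_b=\dot b+2\bar\omega^2k^2$, collecting terms gives
\begin{equation}\label{eq:S1}
Q(U\Lambda_a-u\Lambda_b)=D^{(2)}+pE^{(2)}+2p\bar p\hat Ek+Gk^2.
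\end{equation}
Differentiate the other two equations of \eqref{eq:edge} twice, and add them with weights $\bar q^2$ and $q^2$. The terms linear in $j$ and in $dj/d\tau$ cancel, leaving
\begin{equation}\label{eq:S2}
2(V_A\Lambda_a+V_B\Lambda_b)=P^{(2)}+2qD^{(2)}+q^2E^{(2)}+2q\bar qQj^2.
\end{equation}
Add $\cA$ times \eqref{eq:S1} to $\cB$ times \eqref{eq:S2}. By \eqref{eq:mult} the left side is $2\cZ(\bar\omega\Lambda_a+\omega\Lambda_b)$. By \eqref{eq:ldot},
\[
\cL(P^{(2)},D^{(2)},E^{(2)})=\cL(\cD P,\cD D,\cD E)+4s\bar s\cZ.
\]
Finally, \eqref{eq:signal} gives $\ddot\ell=\bar\omega\Lambda_a+\omega\Lambda_b-2\omega\bar\omega k^2-\dot\omega k-\dot s$ and
\[
4s\bar s-4\omega\bar\omega k^2-2\dot\omega k-2\dot s=\omega\bar\omega\,\Xi.
\]
This proves \eqref{eq:exact}.
\end{proof}

\subsection{Every critical time is a strict minimum}

\begin{lemma}\label{lem:pos}
If $\dot\ell=0$, then $w\le K/4$ and $\ddot\ell>0$.
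\end{lemma}

\begin{proof}
The coefficients of $\cL$ are positive and $\dot P,\dot E<0$, so \eqref{eq:ldot} forces $\dot D>0$. Lemma~\ref{lem:path} gives $w\le K/4$ and $Q\ge\bar r$. With $\epsilon=r+s\bar r\le1$, \eqref{eq:PDE} gives
\begin{equation}\label{eq:hats}
\hat E=-4\bar r\epsilon,\qquad0<-\hat P\le4sK+8wW.
\end{equation}

\emph{Step 1: the quadratic terms.} Since $\delta\ge pE$, we have $G\ge QpU-2\bar p\cB$. By Lemma~\ref{lem:ineq}(a),
\[
\cA G\ge\omega\cA QU-2\cB q\bar p\,\cC.
\]
The inequality $j^2\ge2Ukj-U^2k^2$ gives
\[
2q\bar qQj^2\ge4q\bar p\eta\hat Ek+2q\bar p(4\cB+4\cC-QU)k^2.
\]
By Lemma~\ref{lem:ineq}(a,b), $2\cB\ge Qu$ and $u<1<U$,
\[
2q\bar p(4\cB+3\cC-QU)\ge q\bar pQ(3+4u+U)\ge8p\bar pQ\ge8\omega V_A.
\]
Insert these three bounds and \eqref{eq:curv} in \eqref{eq:exact}. The result is
\begin{equation}\label{eq:master}
2\cZ\ddot\ell\ge\cA I_A+\cB I_B+\Omega,
\end{equation}
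where
\begin{align*}
I_A&=2r(1+2p)+4(\tfrac23+r)W+2p\bar p\hat Ek,\\
I_B&=4rq(1+q)+8q(\tfrac23+r)W+\tfrac{16}3W^2+4q\bar p\eta\hat Ek,\\
\Omega&=\omega(\cA QU+8\cB V_A)k^2+\cZ\omega\bar\omega\,\Xi.
\end{align*}

\emph{Step 2: the case $k\le0$.} Here $\hat Ek\ge0$, so $I_A>0$ and $I_B>8rp^2$. By \eqref{eq:drift} and \eqref{eq:hats}, $H|k|\le2p^2\bar r(r+s\bar r)$. By Lemma~\ref{lem:ineq}, $H\ge q^2E\ge2p^2\bar r^2$. Hence
\[
|k|-s\le2p^2r\bar r/H,\qquad\bar r|k|\le1.
\]
By \eqref{eq:mult}, the first term of $\Omega$ is at least $2\cZ\omega\bar\omega k^2$. Also $\zeta=cs\bar s/(\omega\bar\omega)\ge cs$. Dropping the nonnegative first term of $\Xi$ and using $\omega\cZ\le\cB H$, we get
\[
\Omega\ge-4c\,\cZ\omega\bar\omega\,|k|\,(|k|-s)\ge-8\cB p^2r\bar r|k|\ge-8\cB rp^2.
\]
So the right side of \eqref{eq:master} is positive.

\emph{Step 3: bounding a positive drift.} Suppose from now on that $k>0$. The second inequality of \eqref{eq:angles} says that $s\le p\epsilon$. Thus $\epsilon(1-p\bar r)\le r$, and consequently
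\begin{equation}\label{eq:eps}
\bar p\epsilon\le r,\qquad s-p^2\bar r\epsilon\le pr,\qquad\bar p|\hat E|\le4r\bar r\le1.
\end{equation}
Using $K\le1$ and $\eta\le q\bar p$ in \eqref{eq:drift} and \eqref{eq:hats},
\[
Hk\le2K(s-p^2\bar r\epsilon)+2\eta^2\bar r\epsilon+4wW\le2r(Kp+\bar rq\eta)+4wW.
\]
Write $k=k_0+k_1$ with $0\le Hk_0\le2r(Kp+\bar rq\eta)$ and $0\le Hk_1\le4wW$. We have $2q\le1+q/(2\bar q)$, because $4q\bar q\le1$. With $2K\le Q$, $\bar r\le Q$ and \eqref{eq:delta}, this gives
\[
2(Kp+\bar rq\eta)\le Q(p+2q\eta)\le qQ+q^2\delta\le H.
\]
We also have $H\ge qQ\ge2qK$ and $4w\le K\le1$. Altogether,
\begin{equation}\label{eq:k01}
\begin{gathered}
k_0\le r,\qquad Hk_0\le2r\min(q,\ p+\bar r\bar p),\\
qk_1\le W/2,\qquad Hk_1\le\min(W,\ \tfrac43W^2).
\end{gathered}
\end{equation}

\emph{Step 4: the case $k>0$.} Since $0\le\zeta(2-\zeta)\le1$ and $c\le1$, we have $\zeta(2-\zeta)/c+k^2\ge2k\zeta(2-\zeta)$. Hence $\Xi\ge-2\zeta^2k-7k^2$. By \eqref{eq:mult}, $7\cZ\omega\bar\omega=\omega(\frac72\cA QU+7\cB V_A)$. Using $\bar\omega\zeta^2\le1$ and Lemma~\ref{lem:ineq}(b,c),
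\[
\Omega\ge-2\omega\cZ k-\tfrac52\omega\cA QUk^2\ge-2\cB Hk-5q\cA\cB k^2.
\]
Both $2q\cB$ and $\cA$ are at most $H$, so
\[
5q\cA\cB k^2\le\tfrac52\cA Hk_0^2+5q\cB Hk_1(2k_0+k_1).
\]
By \eqref{eq:master}, it now suffices to prove
\begin{equation}\label{eq:goal}
I_A\ge\tfrac52Hk_0^2,\qquad I_B>2Hk+5qHk_1(2k_0+k_1).
\end{equation}
For the first inequality, \eqref{eq:eps} and \eqref{eq:k01} give
\begin{align*}
2p\bar p|\hat E|k_0+\tfrac52Hk_0^2&\le pr\cdot r(13-8r)+\bar pr\cdot5r\bar r\le6pr+2\bar pr=2r(1+2p),\\
2p\bar p|\hat E|k_1&\le W\le4(\tfrac23+r)W.
\end{align*}
For the second, they give
\begin{align*}
4q\bar p\eta|\hat E|k_0+2Hk_0&\le4rq(\eta+1)<4rq(1+q),\\
4q\bar p\eta|\hat E|k_1+10qHk_1k_0&\le q(2+10r)W\le8q(\tfrac23+r)W,\\
2Hk_1+5qHk_1^2&\le(\tfrac83+\tfrac52)W^2\le\tfrac{16}3W^2.
\end{align*}
Adding the lines within each group proves \eqref{eq:goal}.
\end{proof}

\subsection{Boundary times and conclusion}

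As $t\to0$, both $P$ and $R$ tend to infinity. Since $1/\theta_c\le2(x+y)\le2(P^{-1/2}+R^{-1/2})$, we have $\theta_c\to\infty$. In particular $\dot\ell<0$ at some time.

As $t\to\infty$, we have $r\to1$ and $w\to0$, and $\dot w$ stays bounded because $w$ is convex and decreasing in $r$. Hence
\[
(P,D,E)\to(2K,\ K/\mu-K,\ 0),\qquad(\dot P,\dot D,\dot E)\to(0,\ 2K/\mu,\ 0).
\]
The limiting profile is positive, so all the edge quantities converge and $\theta_c$ has a finite limit. In the limit $0<\delta<K/\mu$, so that $s=p<q$ and $\cA,\cB>0$. Also $V\le2K/\mu$. Therefore $s\cZ<(\cA+2q\cB)K/\mu$, and \eqref{eq:ldot} gives
\[
\lim_{t\to\infty}\cZ\dot\ell=HK/\mu-s\cZ>0.
\]

Thus $\dot\ell$ has a zero. By Lemma~\ref{lem:pos} it crosses from negative to positive at every zero, so it has only one. Call the corresponding time $t_\star$. Lemma~\ref{lem:pos} also gives $\theta_c''(t_\star)>0$ and $w\le K/4$ there, that is, $t_\star\ge\log(1+4\gamma)$. The description of $\cT_\theta$ follows. \qed

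\section{Proofs of Theorems~\ref{thm:reentry} and~\ref{thm:many}}\label{app:counter}

\subsection{Small blocks that control the edge}

Put $\kappa_i=(2-f_i)^2+n_i-4$. Then
\[
\sigma_{ij}=4+\kappa_i+\kappa_j+2f_if_j,\qquad|\kappa_i-n_i|\le3.
\]
Consider a sequence of models with fixed $\gamma$ and a fixed number of blocks. Call a block \emph{thin} if its eigenvalue is fixed and positive and its proportion tends to zero. Call it \emph{inert} if its eigenvalue tends to zero and its proportion is bounded below. A null block is inert.

\begin{lemma}\label{lem:thin}
Suppose that every block is thin or inert, and that the times converge in $(0,\infty)$. Let $\kappa$ be the largest value of $\kappa_j$ over thin blocks at the limiting time, and assume $\kappa>4$. Then $\phi\to\kappa^{-1/2}$, and the vector $\nu=(\sqrt{\alpha_j}\,m_j)_{j\ \mathrm{thin}}$ is bounded. Each of its limit points is supported on $\{j:\kappa_j=\kappa\}$ and satisfies
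\[
\Upsilon\le\|\nu\|_2^{-2}\le\Upsilon+2,\qquad\Upsilon=4+2\kappa+\frac{(\kappa+4)^2}{\kappa-4}.
\]
\end{lemma}

\begin{proof}
The entries of $\sigma$ are bounded above and away from zero. So $L$ is bounded, $m_i\ge1/L$, and $T_{ii}\le1$ bounds every $\sqrt{\alpha_i}\,m_i$. In particular $\alpha_jm_j\to0$ for thin $j$. Pass to a subsequence along which these bounded quantities converge. In the limit, \eqref{eq:dyson} gives
\[
m_i=\phi\quad(i\text{ inert}),\qquad L=\frac1\phi+4\phi,\qquad\frac1{m_j}=\frac1\phi-\kappa_j\phi\quad(j\text{ thin}).
\]
Thus $\phi^{-2}\ge\kappa>4$. The inert part of $T$ has rank one and norm $4\phi^2<1$. Since $I-T$ is positive semidefinite and singular, taking a Schur complement shows that the matrix
\[
\nu_j\Big(\sigma_{jl}+\frac{(4+\kappa_j)(4+\kappa_l)}{\phi^{-2}-4}\Big)\nu_l\qquad(j,l\text{ thin})
\]
has largest eigenvalue one. Hence $\nu\ne0$. If $\nu_j>0$, then $1/m_j\to0$, so $\phi^{-2}=\kappa_j=\kappa$. On the support of $\nu$ the bracket equals $\Upsilon+2f_jf_l$. The largest eigenvalue therefore lies between $\Upsilon\|\nu\|_2^2$ and $(\Upsilon+2)\|\nu\|_2^2$.
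\end{proof}

\subsection{Proof of Theorem~\ref{thm:reentry}}

Let $\mu=\lambda_-^2\to0$, and call $B$ the block with eigenvalue $\mu$. The other positive eigenvalues form thin blocks, with proportions of order $\mu^{3/2}$. Let $n_\star$ be the largest value of $1/(\gamma\mu_j)$ over these blocks. In both cases $n_\star>7$.

\emph{An early time.} As $t\to\infty$, $\kappa_j\to1/(\gamma\mu_j)-3$. Fix $t'$, independent of $\mu$, at which $\kappa>4$. Lemma~\ref{lem:thin} shows that $\phi\chi$ is at least a positive constant times $\mu^{3/4}$. Hence
\begin{equation}\label{eq:early}
\sqrt{\gamma\mu}\,\theta_c(t')=O(\mu^{1/8}).
\end{equation}

\emph{Late times.} The function $n_B(t)$ increases from $0$ to $1/(\gamma\mu)$. Take any sequence of times along which $n_B\to n\in(n_\star,\infty]$, and put $h=4/n$. For thin $j$ we eventually have $f_j\ge f_B$ and $n_j\le n_B$. Then $\sigma_{jl}\le\sigma_{Bl}$ for all $l$, and \eqref{eq:dyson} gives $m_j\le m_B$.

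Divide $\sigma$ by $n_B$, which multiplies $m$ by $\sqrt{n_B}$. The rescaled profile is bounded. Recall that $f_B^2=\gamma\mu n_B$, so $f_B\to0$ if $n$ is finite. Whether or not $n$ is finite, the rescaled entries on the inert blocks tend to
\[
\sigma_{BB}=h+2,\qquad\sigma_{BC}=h+1,\qquad\sigma_{CC}=h,
\]
where the null block $C$ is absent in case (ii). By \eqref{eq:dyson} the rescaled $m_B$ and $m_C$ are bounded, and hence so are the rescaled $m_j$. In the limit, the thin blocks drop out of $T$ and of the equations for the inert blocks. By Proposition~\ref{prop:edge}, the pair $\sqrt{n_B}\,(\alpha_Cm_C,\alpha_Bm_B)$ converges to the corresponding pair $(x_h,y_h)$ for the limiting profile.

The contribution of the thin blocks to $\psi$ and $\chi$, relative to that of $B$, is $O(\mu^{3/2}/f_B^2)=O(\sqrt\mu)$. We conclude that
\begin{equation}\label{eq:late}
\sqrt{\gamma\mu}\,\theta_c(t)\to\Theta(h):=\frac1{y_h+\sqrt{(x_h+y_h)y_h}}>0.
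\end{equation}

The function $\Theta$ is strictly increasing on $[0,\infty)$. In case (ii), $x_h=0$ and $y_h=(h+2)^{-1/2}$. In case (i), apply \eqref{eq:first} to the family $(P,Q,R)=(h,h+1,h+2)$, with $h>0$ as the variable. It gives $Ua=ub$ and $2(V_Aa+V_Bb)=1$. So $a,b>0$, which means that $x_h$ and $y_h$ strictly decrease. Proposition~\ref{prop:edge} gives continuity at $h=0$.

Define $t''$ and $t'''$ by $n_B(t'')=2n_\star$ and $n_B(t''')=3n_\star$. For small $\mu$ we have $t'<t''<t'''$. Since \eqref{eq:late} holds along every sequence of times as above, including those with $n=\infty$,
\[
\limsup_{\mu\to0}\ \sup_{t\ge t'''}\sqrt{\gamma\mu}\,\theta_c(t)\le\Theta\Big(\frac4{3n_\star}\Big)<\Theta\Big(\frac2{n_\star}\Big)=\lim_{\mu\to0}\sqrt{\gamma\mu}\,\theta_c(t'').
\]
Together with \eqref{eq:early}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

Let $\mu_0\in(0,1)$ be a small constant, to be fixed below, and let $\varepsilon\to0$. Take thin blocks with eigenvalues $1$ and $\mu_j=2^{-j}\mu_0$ for $0\le j\le J$. Give each of them the proportion $\varepsilon$ divided by the square of its eigenvalue. If $\gamma<1$, include the null block of proportion $1-\gamma$. Put the remaining proportion in an inert block with eigenvalue $\varepsilon$.

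We have $n_j(t)=t\,g(\mu_jt)/\gamma$ with $g(z)=(1-e^{-z})^2/z$. The function $g$ has a unique maximizer $z_0$, the positive root of $e^z-1=2z$. Put $t_j=z_0/\mu_j$. At time $t_j$, the value $n_j$ exceeds that of every other thin block by an amount of order $1/\mu_0$. For small $\mu_0$, block $j$ is therefore the only maximizer of $\kappa_l$ at that time. Also $\kappa\ge n_0(t_0)-3$ on $[t_0,t_J]$, and this lower bound is of order $1/\mu_0$.

Take times in $[t_0,t_J]$, and pass to a subsequence along which the times and $\nu$ converge. By Lemma~\ref{lem:thin} and the choice of proportions,
\[
\psi=O(\sqrt\varepsilon),\qquad\chi=\gamma\sqrt\varepsilon\sum_{l\ \mathrm{thin}}n_l\nu_l+O(\varepsilon^2).
\]
In the limit, $\phi=\kappa^{-1/2}$, $\|\nu\|_2^{-2}=3\kappa+O(1)$, and $n_l=\kappa+O(1)$ on the support of $\nu$. Hence
\begin{equation}\label{eq:ratio}
\frac{\theta_c^{-2}}{\gamma\sqrt{\varepsilon/3}}\to\big(1+O(\mu_0)\big)\frac{\|\nu\|_1}{\|\nu\|_2},
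\end{equation}
with an error term that is uniform over the limiting time. Fix $\mu_0$ so small that the factor $1+O(\mu_0)$ lies in $[0.9,1.1]$.

At $t_j$, every limit of $\nu$ is supported on block $j$. The limit in \eqref{eq:ratio} is then at most $1.1$. For $1\le j\le J$, the ratio $\nu_j^2/\|\nu\|_2^2$ is continuous in $t$, and it tends to $0$ at $t_{j-1}$ and to $1$ at $t_j$. For small $\varepsilon$ it equals $1/2$ at some $t_j'\in(t_{j-1},t_j)$. There $\|\nu\|_1\ge\sqrt2\,\|\nu\|_2$, so every limit in \eqref{eq:ratio} is at least $0.9\sqrt2>1.2$.

Choose $\theta$ by $\theta^{-2}=1.2\,\gamma\sqrt{\varepsilon/3}$. For small $\varepsilon$, the set $\cT_\theta$ contains $t_1',\dots,t_J'$ and none of $t_0,\dots,t_J$. It therefore has at least $J$ bounded components. \qed

\end{document}
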